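# Topological Blindspots Without Coverings: A Short Proof by Counting Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order message-passing (HOMP) underlies many neural architectures for simplicial, cellular and combinatorial complexes. The topological blindspots theorem of Eitan et al. (2025) states that HOMP can miss differences in diameter, orientability, planarity and homology. Its original proof develops covering theory for complexes and then constructs common covers of tori, cylinders and Möbius strips. We give a proof that uses no coverings. A ring of squares has four kinds of cells, and the features that HOMP computes at a cell depend only on its kind. Rings of at most six squares then exhibit all four blindspots. The same elementary principle gives a short proof of the covering criterion of Eitan et al., without counting fibers, and recovers their infinite families of tori and strips.

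## 1 Introduction

Topological deep learning studies models whose inputs are complexes. Many of these models are instances of HOMP (Hajij et al., 2022), in which each cell repeatedly aggregates the features of nearby cells. Eitan et al. (2025) showed that such models can fail to detect basic invariants of their input. This result, their Theorem 4.3, is the main subject of this paper.

Their proof rests on a criterion: complexes with equally many nodes are indistinguishable if all their components share a cover. The criterion takes three steps. Features are shown to lift to a cover, fibers are shown to have constant size, and multiplicities are summed over components. Two constructions follow, one of a common cover of tori and one of a common double cover of a cylinder and a Möbius strip.

For graphs, the quickest examples need none of this: regular graphs of equal degree and order are indistinguishable because all their nodes always carry the same feature. This suggests a question: *do the blindspots of HOMP also follow from counting neighbors?*

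They do. A cylinder and a Möbius strip, each one square wide, can be built with the same nodes and the same squares, so that they differ in only two edges. Their neighbor counts fit in one small table, which depends neither on the twist nor on the length. Changing the twist gives three of the blindspots, and splitting the length between two rings gives the fourth.

**Contributions.** (1) We prove the blindspots theorem from one induction (Lemma 3.3) and one table (Section 4.2). Of the five steps above, only an induction over layers remains. (2) We reprove the covering criterion, replacing the fiber lemma and the sum over components by a single counting identity (Section 4.1). (3) We recover the original families for all their parameters, and add a connected pair that differs in homology (Appendix A). These three arguments are independent of one another.

## 2 Previous Work

**Coverings.** The use of coverings to limit local computation goes back to Angluin (1980). Building on Leighton (1982), Bamberger (2022) applied them to graph neural networks by lifting colors and counting fibers. Eitan et al. (2025) extended that argument to complexes. The statements of Theorems 4.2 and 4.3 are theirs, as are the ideas of comparing a cylinder with a Möbius strip and one component with two. We know of no later simplification of their proofs.

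**Color refinement.** Message passing is bounded by color refinement on graphs (Morris et al., 2019; Xu et al., 2019) and on complexes (Bodnar et al., 2021; Akbari et al., 2026). The link between color refinement and equitable partitions is classical (Ramana et al., 1994). Lemma 3.3 is the easy direction of this theory, and we claim no novelty for it. The identity in Section 4.1 is the standard edge count between two color classes, which also appears in Leighton's proof (see Neumann, 2010).

**Ladders.** The graphs underlying our examples are prisms and Möbius ladders (Guy and Harary, 1967). Hiding a twist from color refinement is also the idea behind the construction of Cai et al. (1992). Our observation is that these graphs, with their squares filled in, prove the whole blindspots theorem directly.

## 3 Preliminaries

We use the setting of Eitan et al. (2025).

**Definition 3.1 (Combinatorial complex).** A combinatorial complex (CC) is a family $\mathcal X$ of nonempty subsets of a node set, called cells, with a rank function $\mathrm{rk}:\mathcal X\to\mathbb Z_{\ge0}$. Every singleton is a cell of rank $0$, and $x\subseteq y$ implies $\mathrm{rk}(x)\le\mathrm{rk}(y)$. We write $\mathcal X_r$ for the set of cells of rank $r$.

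**Neighborhood functions.** The *natural* neighborhood functions send a cell $x\in\mathcal X_r$ to

$$
\begin{aligned}
\mathcal B_{r,s}(x)&=\{y\in\mathcal X_s: x\subseteq y\}, &
\mathcal A_{r,s}(x)&=\{y\in\mathcal X_r: x,y\subseteq z\text{ for some }z\in\mathcal X_s\},\\
\mathcal B^\top_{r,s}(x)&=\{y\in\mathcal X_s: y\subseteq x\}, &
\mathrm{co}\mathcal A_{r,s}(x)&=\{y\in\mathcal X_r: z\subseteq x,y\text{ for some }z\in\mathcal X_s\}.
\end{aligned}
$$

They send cells of rank other than $r$ to $\emptyset$.

**Higher-order message-passing.** Inputs are finite CCs without cell features. A HOMP model starts from a constant feature $\mathbf h^{(0)}$ and applies finitely many layers

$$
\mathbf h^{(t+1)}_x=\beta\Bigg(\bigotimes_{\mathcal N}\ \bigoplus_{y\in\mathcal N(x)}\mathsf{MLP}^{(t)}_{\mathcal N,\mathrm{rk}(x)}\big(\mathbf h^{(t)}_x,\mathbf h^{(t)}_y\big)\Bigg).\tag{1}
$$

Here $\mathcal N$ ranges over natural neighborhood functions, $\bigoplus$ is a permutation-invariant aggregation, $\bigotimes$ is any aggregation, and $\beta$ is an activation. The output is a function of the multiset of pairs (rank, final feature). Two CCs are *HOMP-indistinguishable* if every model gives them the same output.

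**Invariants.** The diameter is the largest distance between two nodes in the graph defined by $\mathcal A_{0,1}$. The orientability, planarity and homology of a cellular complex are those of its underlying space. Planar means embeddable in $\mathbb R^2$.

**Definition 3.2 (Equitable and balanced colorings).** Color the cells of two CCs $\mathcal X,\mathcal X'$ from one palette. The coloring is *equitable* if any two cells $x,y$ of the same color, taken from either complex, satisfy:

- $\mathrm{rk}(x)=\mathrm{rk}(y)$;
- $\mathcal N(x)$ and $\mathcal N(y)$ have the same multiset of colors, for every natural $\mathcal N$.

It is *balanced* if each color occurs equally often in $\mathcal X$ and in $\mathcal X'$.

**Lemma 3.3.** *Two CCs with an equitable, balanced coloring are HOMP-indistinguishable.*

*Proof.* We claim that $\mathbf h^{(t)}_x$ depends only on the color of $x$. This holds for $t=0$. If it holds for $t$, then the right side of (1) depends only on the rank of $x$, its color, and the multisets of colors in the sets $\mathcal N(x)$. The color of $x$ determines all of these, so the claim holds for $t+1$. Since the coloring is balanced, the two readouts receive the same multiset. ∎

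## 4 Limitations of HOMP by Counting Neighbors

The two theorems in this section carry the same numbers as in Eitan et al. (2025). A reader interested only in the blindspots theorem can go directly to Section 4.2.

### 4.1 The Covering Criterion

The *Hasse graph* of a CC joins $x$ to $y$ when $x\subseteq y$ and $\mathrm{rk}(y)=\mathrm{rk}(x)+1$. A CC is connected if this graph is. As in the original formal statement (Eitan et al., 2025, Theorem B.1), the complexes in the criterion are disjoint unions of connected CCs, their components.

**Definition 4.1 (Covering).** A covering $\rho:\tilde{\mathcal X}\to\mathcal Z$ is a rank-preserving surjection that maps $\mathcal N(w)$ bijectively onto $\mathcal N(\rho(w))$ for every cell $w$ and every natural $\mathcal N$.

**Theorem 4.2 (Covering criterion).** *Suppose that $|\mathcal X_0|=|\mathcal X'_0|$ and that one CC $\tilde{\mathcal X}$, finite or infinite, covers every component of $\mathcal X$ and of $\mathcal X'$. Then $\mathcal X$ and $\mathcal X'$ are HOMP-indistinguishable.*

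*Proof.* Fix a covering $\rho_i$ onto each component of the two complexes. Take as colors the classes of the equivalence relation generated by

$$\rho_i(w)\sim\rho_j(w)\qquad(w\in\tilde{\mathcal X}).$$

Since the $\rho_i$ are surjective, every color occurs in every component. The cells $\rho_i(w)$ and $\rho_j(w)$ have equal rank. Moreover, $\rho_i(v)\mapsto\rho_j(v)$, for $v\in\mathcal N(w)$, is a color-preserving bijection between their $\mathcal N$-neighborhoods. By transitivity, the coloring is equitable.

Let $\delta(a)$ be the number of cells of color $a$ in $\mathcal X$ minus the number in $\mathcal X'$. Suppose a Hasse edge joins colors $a$ and $b$. By equitability, all cells of color $a$ have the same number $d_{ab}>0$ of Hasse neighbors of color $b$, and likewise for $d_{ba}>0$. Counting the edges between these colors from both ends in each complex, and subtracting, gives

$$d_{ab}\,\delta(a)=d_{ba}\,\delta(b).$$

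Thus the sign of $\delta$ (positive, zero or negative) is constant along a component, and hence is the same for all colors. The sum of $\delta$ over the colors of rank $0$ is $|\mathcal X_0|-|\mathcal X'_0|=0$. So $\delta\equiv0$, and Lemma 3.3 applies. ∎

### 4.2 Topological and Metric Blindspots

**Theorem 4.3 (Topological blindspots).** *Each of diameter, orientability, planarity and homology takes different values on some pair of HOMP-indistinguishable CCs.*

**Definition 4.4 (Ladder).** For $p\ge3$, take disjoint pairs of nodes $R_i=\{u_i,v_i\}$, $i\in\mathbb Z_p$, called *rungs*. For each $i$, choose a perfect matching between $R_i$ and $R_{i+1}$, and call its two edges *rails*. The resulting *ladder of length $p$* has the rungs and rails as $1$-cells and the *squares* $R_i\cup R_{i+1}$ as $2$-cells.

```
 ... --o-----o-----o-----o-- ...     horizontal edges: rails
       |#####|#####|#####|           vertical edges:   rungs
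 ... --o-----o-----o-----o-- ...     shaded faces:     squares
```

A ladder is a cellular complex made of $p$ squares glued in a ring. Matching $u_i$ to $u_{i+1}$ and $v_i$ to $v_{i+1}$ for all $i$ gives a cylinder $C_p$. Switching the matching at exactly one $i$ gives a Möbius strip $M_p$.

*Proof of Theorem 4.3.* Color each cell of a ladder by its kind: node, rung, rail or square.

Let $x$ have rank $r$. Proper inclusions in a ladder raise the rank, so the four neighborhoods with $s=r$ equal $\{x\}$. For $s\ne r$, at most two of the four are nonempty: $\mathcal B_{r,s}$ and $\mathcal A_{r,s}$ if $s>r$, and $\mathcal B^\top_{r,s}$ and $\mathrm{co}\mathcal A_{r,s}$ if $s<r$. The following table therefore lists all remaining nonempty neighborhoods.

| $x$ | $s$ | $s$-cells incident to $x$ | $r$-cells incident to one of those, including $x$ |
|---|---|---|---|
| node | 1 | 1 rung, 2 rails | 4 nodes |
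| node | 2 | 2 squares | 6 nodes |
| rung | 0 | 2 nodes | 1 rung, 4 rails |
| rung | 2 | 2 squares | 3 rungs, 4 rails |
| rail | 0 | 2 nodes | 2 rungs, 3 rails |
| rail | 2 | 1 square | 2 rungs, 2 rails |
| square | 0 | 4 nodes | 3 squares |
| square | 1 | 2 rungs, 2 rails | 3 squares |

Each entry can be read from the picture. No cell is counted twice: since $p\ge3$, three consecutive rungs or squares are distinct, and each rail lies in just one square.

The table depends neither on $p$ nor on the matchings, so the coloring is equitable. A ladder of length $p$ has $2p$ nodes, $p$ rungs, $2p$ rails and $p$ squares. By Lemma 3.3, *any two disjoint unions of ladders with the same total length are HOMP-indistinguishable.* Two such pairs finish the proof.

- **Diameter: $C_4$ and $M_4$.** The graph of $C_4$ is the cube, which has diameter $3$. In $M_4$ the rails form an $8$-cycle and the rungs join opposite nodes. Its graph is therefore $\mathbb Z_8$ with steps $\pm1$ and $4$, which has diameter $2$.
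- **Orientability and planarity: the same pair.** The cylinder is an annulus, so it is orientable and planar. The Möbius strip has neither property.
- **Homology: $C_6$ and $M_3\sqcup M_3$.** Each ladder deformation retracts onto its central circle. So $H_0\cong H_1\cong\mathbb Z$ for the first complex, and $H_0\cong H_1\cong\mathbb Z^2$ for the second. ∎

With the convention that a disconnected complex has infinite diameter, the last pair differs in all four invariants at once.

## 5 Conclusion

The blindspots theorem follows from the fact that HOMP sees only four kinds of cells in a ladder. Surfaces with at most twelve nodes suffice, and no covering has to be defined or constructed. The saving for the covering criterion is smaller, because its original proof is already short. There, the cover serves only to name the colors, so it need not be finite.

**Limitations.** The results concern the update rule (1) on featureless inputs, as do the original theorems. We have not revisited the propositions of Eitan et al. on lifting, pooling or multi-cellular networks.

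## Appendix A: Tori and Strips of Every Size

Eitan et al. (2025, Appendix B.2) establish Theorem 4.3 through infinite families of tori and strips. The theorem does not need these families, but Lemma 3.3 yields them too.

**Grid quotients.** A *cube* in $\mathbb Z^\ell$ with direction set $J\subseteq\{1,\dots,\ell\}$ is a set

$$\Big\{v+\sum_{j\in J}\varepsilon_je_j:\varepsilon\in\{0,1\}^J\Big\},\qquad v\in\mathbb Z^\ell.$$

Its rank is $|J|$. The cubes contained in each grid below form an infinite CC, on which a group $\Gamma$ acts. All periods $p,q,p_j$ are at least $3$, and $h\ge2$.

| Quotient | Grid | Generators of $\Gamma$ |
|---|---|---|
| torus $T_{p_1,\dots,p_\ell}$ | $\mathbb Z^\ell$ | $v\mapsto v+p_je_j$, $1\le j\le\ell$ |
| Klein bottle $\mathrm{Kl}_{p,q}$ | $\mathbb Z^2$ | $(i,j)\mapsto(i+p,j)$ and $(i,j)\mapsto(-i,j+q)$ |
| cylinder $\mathrm{Cyl}_{h,p}$ | $\{1,\dots,h\}\times\mathbb Z$ | $(i,j)\mapsto(i,j+p)$ |
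| Möbius strip $\text{Möb}_{h,p}$ | $\{1,\dots,h\}\times\mathbb Z$ | $(i,j)\mapsto(h+1-i,j+p)$ |

The nodes of the quotient are the $\Gamma$-orbits of grid points, and its cells are the images $\bar P$ of cubes $P$. We measure distances in the maximum norm. In all four cases,

$$\text{every non-identity element of }\Gamma\text{ moves every point of }\mathbb R^\ell\text{ by at least }3.\tag{2}$$

**Lemma A.1.** *Cells of the quotient correspond bijectively to $\Gamma$-orbits of cubes, and so inherit a rank. For every cube $P$ and every natural $\mathcal N$, the map $Q\mapsto\bar Q$ is a bijection from $\mathcal N(P)$ onto $\mathcal N(\bar P)$.*

*Proof.* Suppose $\bar P\subseteq\bar Q$, and choose $\gamma\in\Gamma$ so that $\gamma P$ meets $Q$. Each point of $\gamma P$ lies in the orbit of a point of $Q$. These two points are at distance at most $2$, so they coincide by (2). Hence $\gamma P\subseteq Q$, or equivalently $P\subseteq\gamma^{-1}Q$. Applying this in both directions when $\bar P=\bar Q$ gives the first claim.

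It also shows that an inclusion of cells lifts to an inclusion of cubes, with either of the two cubes chosen in advance. Conversely, inclusions of cubes descend to cells. A natural neighborhood is defined by one inclusion, or by two through an intermediate cell, so the image of $\mathcal N(P)$ is exactly $\mathcal N(\bar P)$.

Finally, the centers of nested cubes are within $1/2$ of each other. The centers of the cubes in $\mathcal N(P)$ are therefore within $1$ of the center of $P$, and within $2$ of each other. By (2), these cubes lie in distinct orbits. ∎

**Proposition A.2.**

1. *Any two disjoint unions of $\ell$-dimensional tori with equally many nodes are HOMP-indistinguishable. For $\ell=2$, Klein bottles may also occur as components.*
2. *The complexes $\mathrm{Cyl}_{h,p}$ and $\text{Möb}_{h,p}$ are HOMP-indistinguishable.*

*Proof.* Color each cube by its direction set. In case 2, also record the distance from its center to the midline $i=(h+1)/2$. These colors are $\Gamma$-invariant, so they descend to the quotients.

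Two cubes of the same color are related by a color-preserving symmetry of the grid. This is a translation, possibly composed in case 2 with reflection in the midline. Their neighborhoods thus have the same multisets of colors, and Lemma A.1 shows that the coloring of the quotients is equitable.

In case 1, each orbit has exactly one cube with center in $\prod_j[0,p_j)$, or in $[0,p)\times[0,q)$ for a Klein bottle. So the number of cells of each color equals the number of nodes. In case 2, the cubes whose center has second coordinate in $[0,p)$ represent the cells of either quotient exactly once. Both colorings are therefore balanced, and Lemma 3.3 applies. ∎

**Diameter.** The graph of $T_{p_1,\dots,p_\ell}$ is a Cartesian product of cycles and has diameter $\sum_j\lfloor p_j/2\rfloor$. By part 1, HOMP sees only $\prod_jp_j$ when $\ell$ is fixed. For example, $T_{3,3m^2}$ and $T_{3m,3m}$ are indistinguishable, while the ratio of their diameters is unbounded in $m$.

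**Homology.** A torus has $H_r\cong\mathbb Z^{\binom{\ell}{r}}$ (Hatcher, 2002). A torus and a union of two tori with the same total number of nodes are therefore indistinguishable, yet differ in $H_r$ for every $0\le r\le\ell$. Part 1 also gives a connected example: $H_2(T_{3,3})\cong\mathbb Z$, whereas $H_2(\mathrm{Kl}_{3,3})=0$.

**Orientability and planarity.** Part 2 gives an indistinguishable pair that differs in both properties for every $h\ge2$ and $p\ge3$.
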